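# Estimating an ordered mixture of arbitrarily many product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixtures of product distributions over $n$-bit vectors in which the bias of every bit is a monotone function of one hidden real parameter. When the bit probabilities are bounded away from 0 and 1 by a constant, we learn such a mixture, improperly, to KL-divergence $\epsilon$ in time polynomial in $n$ and $1/\epsilon$, whatever the number of components. With two hidden parameters, or without monotonicity, no statistical query algorithm can do so.

## 1 Introduction

A basic way to explain dependence among observed attributes is to posit a hidden variable given which they are independent. The data then come from a mixture of product distributions. Freund and Mansour [FM99] showed how to estimate such a mixture efficiently when the hidden variable takes two values. For $k$ values, the known algorithms have an exponent that grows with $k$, and there is good evidence that it must.

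Often, however, the hidden variable is a quantity, such as the ability of a student or the severity of a disease. It has a continuum of values, and each attribute becomes steadily more likely, or steadily less likely, as it grows. We call the resulting distribution an *ordered mixture*. Up to the orientation of the attributes, this is the monotone unidimensional model of item response theory [Mok71, HR86]. Every mixture of two product distributions is ordered.

We show that order alone removes the dependence on the number of components. If all conditional probabilities are bounded away from 0 and 1 by a constant, as is also assumed in [FM99], then ordered mixtures can be learned in KL-divergence in time $\mathrm{poly}(n,1/\epsilon)$ (Theorem 4.9). The response functions, their directions and the distribution of the hidden variable are unknown. We assume no separation, smoothness or identifiability.

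The hypothesis can be evaluated and sampled efficiently, but it is not itself an ordered mixture. The exponent of the running time is large and depends on the constant above. We also show that the result fails for statistical query algorithms if we allow two hidden parameters, or response functions that merely have bounded variation (Theorem 5.1).

We take from [FM99] the idea of selecting examples by some attributes and estimating on the others. Their reduction to a line is not available, because a monotone curve of centers can span all $n$ dimensions. We instead use moments of logarithmic order, compressed into nested subspaces. This technique is due to Liu and Li [LL22] and Diakonikolas and Kane [DK24], and was recently used for polynomial-time density estimation of Gaussian location mixtures [TH26]. It needs unbiased estimates of moments with repeated indices. These do not exist here, since the square of a bias cannot be estimated from one toss.

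We overcome this with two ideas. First, the missing squares can be replaced by upper bounds, and very crude bounds suffice: only the sum of their squares must be logarithmic. Second, in an ordered mixture certain moments cannot cancel. This yields, by a counting argument, a short list that contains valid bounds.

We mention the closest earlier work. The learning model is from [KMR+94], and two components were also handled in [CGG01]. For $k$ components, Feldman, O'Donnell and Servedio [FOS08] obtain time $(n/\epsilon)^{O(k^3)}$. Chen and Moitra [CM19] reduce the exponent to $O(k^2)$ and prove a statistical query lower bound of $n^{\Omega(\sqrt k)}$. Under a separation condition, parameters can be identified at a cost exponential in $k$ [GJM+24]. Discretizing an ordered mixture gives $k=\mathrm{poly}(n/\epsilon)$, so these upper bounds are exponential for our problem.

In psychometrics, nonparametric response functions are known to be consistently estimable as both the test length and the sample size grow [Dou97]. Such results concern one item at a time, and do not give a small divergence between joint distributions. To our knowledge, no polynomial-time algorithm was known for that task.

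We also borrow outlier filtering [DKK+16], levelwise search for frequent sets [AS94], tensor trains [Ose11], and densities given by positive semidefinite forms [RC21]. The last have recently been applied to Gaussian mixtures [PSD26].

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 contains the lower bounds.

## 2 Model and Notation

### 2.1 Notation

For a vector $z$ and a set $S$ of attributes, $z_S$ is the restriction of $z$ to $S$, and $z^S=\prod_{i\in S}z_i$. Unmarked norms are Euclidean (Frobenius, for matrices). We write $\preceq$ for the positive semidefinite order.

### 2.2 Ordered mixtures

Let $P_q$ be the product distribution on $\{-1,1\}^n$ with mean, or *center*, $q$. Fix $\alpha\in(0,1)$. An *$\alpha$-bounded ordered mixture* is a distribution

$$P=\int_0^1P_{q(\theta)}\,d\theta,\qquad q:[0,1]\to[-1+\alpha,1-\alpha]^n,$$

in which each function $q_i$ is nondecreasing or nonincreasing. Taking $\theta$ uniform loses nothing, by the quantile transformation. We abbreviate $P_{q(\theta)}$ to $P_\theta$, and write $E_\theta$ for its expectation.

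By monotonicity, $\|q(\theta)-q(\theta')\|_1$ is additive over adjacent intervals. Its total over $[0,1]$ is at most $2n$.

The letters $C,C_0,C_1,\dots$ denote constants that depend only on $\alpha$. We use two standard facts about $P_q$, for $q\in[-1+\alpha,1-\alpha]^n$.

* *Hoeffding's bound.* $Ee^{\langle\lambda,x-q\rangle}\le e^{\|\lambda\|^2/2}$. Hence $\Pr[\langle\lambda,x-q\rangle>s]\le e^{-s^2/2}$ when $\|\lambda\|\le1$.
* *Hypercontractivity* [O'D14, Chapter 10]. A polynomial $f$ of degree at most $d$ satisfies $\|f\|_{L^{16}}\le C_0^d\|f\|_{L^2}$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

### 2.3 Learning algorithm

The learner receives $\epsilon$, $\delta$ and independent examples from $P$. With probability $1-\delta$ it must output a distribution $Q$ with $KL(P\|Q)\le\epsilon$. The probability under $Q$ of any partial assignment must be computable in polynomial time, which also allows sampling. We count arithmetic operations on reals, and treat eigendecomposition as a polynomial-time primitive.

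## 3 The Algorithm

### 3.1 Overview

We do not try to recover the centers. We look for a short list of low-dimensional spaces of functions such that, for most $\theta$, the function $\sqrt{P_\theta}$ is close to one of them. Given this list, maximum likelihood is a convex problem.

Square roots of product distributions factor, so we can treat one block $B$ of attributes at a time. We also treat one short interval $I$ of values of $\theta$ at a time. The attributes outside $B$ are used to filter out examples whose centers are far from those of $I$. On $B$, the surviving examples still form an ordered mixture.

We do not know a good filter in advance. Instead, we check every average that we compute. Either the average is reliable, or the check produces a function from which the filter can be improved.

### 3.2 Description of the algorithm

Let $\ell=\lceil\ln(n/\epsilon)\rceil$, so that "polynomial" means $e^{O(\ell)}$. Set

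$$k=\lceil 2n/\epsilon\rceil,\quad D=K_2\ell,\quad \tau=e^{-3D},\quad \xi=e^{-K_1D},\quad \zeta=\xi^{12},$$
$$\eta=e^{-K_3D},\quad \beta=\eta^{40},\quad W=4\sqrt{\ln(1/\beta)},\quad M=\lceil576W^2/\ell\rceil .$$

The integers $K_1,K_2,K_3$ are chosen sufficiently large, in this order, as functions of $\alpha$. The constants $C,C_0,\dots$ never depend on them. Note that $M$ is a constant. We may assume that $\epsilon$ is below any given constant.

Divide $[0,1]$ into $k$ equal *cells*. A cell is *flat* if the centers at its endpoints are within $\ell_1$-distance 1. At most $2n$ cells are not flat, and their total length is at most $\epsilon$.

The procedure `MAIN` assigns each attribute independently to one of $M$ blocks, uniformly at random. It calls `ESTIMATE_BLOCK` for every attribute $i^*$, cell $I$ and block $B$. Each call returns a list of spaces of functions of $x_B$. Finally, `MAIN` maximizes the likelihood over the models built from these spaces (Section 4.7).

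In `ESTIMATE_BLOCK`, let $A$ be the complement of $B$. The procedure keeps a filter $T(x_A)\in\{0,1\}$, initially identically 1, and performs the following steps.

1. Estimate $E[x_B\mid T=1]$ to within $\alpha/n$ in each coordinate, by a vector $c\in[-1+\alpha,1-\alpha]^B$.
2. Call `ENVELOPES` to get a list of candidate bounds on how far each coordinate of a center lies from $c$ (Section 4.5).
3. For each candidate, call `SUBSPACE` (Section 4.6).
4. Steps 2 and 3 obtain their averages from `AVERAGE` (Section 4.4). If it ever returns a *witness*, tighten $T$ (Section 4.3) and restart from step 1. Otherwise output the spaces found in step 3.

Every estimate uses fresh examples, and concerns a polynomially bounded quantity to inverse polynomial accuracy. Until Section 4.8 we assume that all estimates have their stated accuracy.

## 4 Proof of learnability

### 4.1 Splitting the attributes

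Centers that are fairly close outside a block are much closer inside it.

**Lemma 4.1** *With probability at least $0.9$, every block $B$, with complement $A$, satisfies for all $\theta,\theta'$*
$$\|q_B(\theta)-q_B(\theta')\|\le \frac{2}{\sqrt M}\|q_A(\theta)-q_A(\theta')\|+7\sqrt\ell .$$

**Proof:** Choose at most $2n+1$ centers such that every center is within $\ell_1$-distance 1 of one of them. Fix two of these, and let $X$ and $Y$ be their squared distances on $B$ and on $A$. Their total squared distance $Z=X+Y$ does not depend on the partition.

Each coordinate contributes at most 4, so $Ee^{X/4}\le e^{(e-1)Z/(4M)}$. Thus $X\le2Z/M+16\ell$ except with probability $e^{-4\ell}$. Since $M\ge4$, this inequality gives $X\le4Y/M+32\ell$. Take a union bound over pairs and blocks, and then square roots. Passing to arbitrary centers adds at most 4. $\square$

We assume from now on that the partition has this property.

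### 4.2 Choosing thresholds

Let $J=[\frac1{16k},1-\frac1{16k}]$, and let $\rho_i$ be the variation of $q_i$ on $J$. We analyze the calls in which $i^*$ maximizes $\rho_i$. Replacing $\theta$ by $1-\theta$ if necessary, we may assume that $q_{i^*}$ is nondecreasing. Through Section 4.6, fix this $i^*$, a flat cell $I$ and a block $B$.

**Lemma 4.2** *Given a unit vector $\lambda\in\mathbb R^A$, we can compute a number $m(\lambda)$ with $|m(\lambda)|\le\sqrt n$ such that $|m(\lambda)-\langle\lambda,q_A(\theta)\rangle|\le8\sqrt\ell$ for all $\theta\in I$.*

**Proof:** For $i\ne i^*$ and independent uniform $\theta,\theta'$,
$$\mathrm{Cov}(x_i,x_{i^*})=\tfrac12E\big[(q_i(\theta)-q_i(\theta'))(q_{i^*}(\theta)-q_{i^*}(\theta'))\big].$$
Its sign gives the direction of $q_i$, and its magnitude is at least $\rho_i\rho_{i^*}/(16k)^2$. Estimate it to within $(16kn)^{-2}$. For the purposes of this proof, negate the attributes whose estimates are negative. Every $q_i$ with $\rho_i>1/n$ is now nondecreasing. So for $\lambda\ge0$ with $\|\lambda\|\le1$,
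$$\langle\lambda,q_A(\theta)\rangle\le\langle\lambda,q_A(\theta')\rangle+1\qquad\text{whenever }\theta\le\theta'\text{ lie in }J.$$

For such $\lambda$, let $m(\lambda)$ be an empirical $\theta_0$-quantile of $\langle\lambda,x_A\rangle$ under $P$, where $\theta_0$ is the midpoint of $I$. Use enough examples to estimate the distribution function uniformly to within $1/(16k)$. For $\theta'=\theta_0+1/(4k)$, Hoeffding's bound gives
$$\Pr\big[\langle\lambda,x_A\rangle\le\langle\lambda,q_A(\theta')\rangle+1+3\sqrt\ell\big]\ \ge\ \theta'-\tfrac1{16k}-e^{-4.5\ell}\ \ge\ \theta_0+\tfrac1{8k}.$$
Hence $m(\lambda)\le\langle\lambda,q_A(\theta')\rangle+1+3\sqrt\ell$. The lower bound is symmetric. As $I$ is flat, the error at any $\theta\in I$ is at most $2+3\sqrt\ell\le4\sqrt\ell$.

For a general $\lambda$ with positive and negative parts $\lambda_\pm$, put $m(\lambda)=m(\lambda_+)-m(\lambda_-)$. $\square$

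A *slab* is a condition $|\langle\lambda,x_A\rangle-m(\lambda)|\le W$. For $\theta\in I$, an example from $P_\theta$ violates it with probability at most $2e^{-W^2/8}=2\beta^2$.

The filter $T$ will be a conjunction of at most $n/\beta$ slabs. Put
$$p(\theta)=E_\theta T,\qquad d\mu=p(\theta)\,d\theta .$$
Then $p\ge1/2$ on $I$, so the total mass of $\mu$ lies between $1/(2k)$ and 1. For a function $f$ of $x_B$ we write
$$E_T[f]=E[T(x_A)f(x_B)]=\int E_\theta f\,d\mu .$$

### 4.3 Improving the filter

Call $\theta$ *near* if $\|q_B(\theta)-c\|\le70\sqrt\ell$. A *witness* is an efficiently computable function $h(x_B)\in[0,1]$ such that $E_T[h]\ge\beta$, and $E_\theta h\le E_T[h]/4$ for every near $\theta$.

It is important that the radius $70\sqrt\ell$ does not depend on $\beta$. This is why we use $M$ blocks instead of two.

**Lemma 4.3** *Given a witness, we can find a slab whose addition to the filter reduces $\Pr[T=1]$ by at least $\beta/n$.*

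**Proof:** Let $\mu_1$ and $\mu_h$ be the probability measures proportional to $d\mu$ and to $E_\theta h\,d\mu$, and let $\nu=(\mu_1+\mu_h)/2$. Generate $X$ by drawing $\theta\sim\nu$ and then drawing $x_A$ from $P_\theta$ conditioned on $T=1$. We can sample $X$ by rejection from examples of $P$, and the law of $X$ is at most $P(x_A)T(x_A)/\beta$.

We claim that $\mathrm{Cov}(X)$ has an eigenvalue above $4W^2$. Suppose not.

Let $q'(\theta)=E[X\mid\theta]$. Jensen's inequality and Hoeffding's bound give $\|q'(\theta)-q_A(\theta)\|^2\le2\ln(1/p(\theta))$. Since $d\nu\le p(\theta)\,d\theta/\beta$, we have $E_\nu[1/p]\le1/\beta$. Therefore
$$E_\nu\|q'-q_A\|^2\le2\ln(1/\beta)=W^2/8 .$$
It follows that $\mathrm{Var}_\nu\langle\lambda,q_A(\theta)\rangle\le9W^2$ for every unit $\lambda$.

Let $\theta^*$ be a median of $\nu$. Suppose that $\theta_1>\theta^*$ and $\|q_A(\theta_1)-q_A(\theta^*)\|>s$, and let $\lambda$ be the direction of this difference. The function $\langle\lambda,q_A(\theta)\rangle$ is nondecreasing, so its variance is at least $\nu[\theta_1,1]\,s^2/2$. Arguing likewise to the left of $\theta^*$, we get
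$$\nu\{\theta:\|q_A(\theta)-q_A(\theta^*)\|>s\}\le36W^2/s^2 .$$
Integrating gives $E_\nu\|q_A(\theta)-q_A(\theta^*)\|\le12W$. By Lemma 4.1 and the choice of $M$,
$$E_\nu\|q_B(\theta)-q_B(\theta^*)\|\le8\sqrt\ell .$$

The same expectation is at most $16\sqrt\ell$ under each of $\mu_1$ and $\mu_h$. The first of these bounds gives $\|c-q_B(\theta^*)\|\le16\sqrt\ell+1$. The second then gives $E_{\mu_h}\|q_B(\theta)-c\|\le33\sqrt\ell$. So the near values have $\mu_h$-measure at least $1/2$. The definition of a witness bounds this measure by $1/4$, a contradiction.

By estimating $\mathrm{Cov}(X)$ we can therefore find a unit $\lambda$ with $\mathrm{Var}\langle\lambda,X\rangle\ge3W^2$. Since $(\langle\lambda,X\rangle-m(\lambda))^2\le4n$, the vector $X$ violates the slab of $\lambda$ with probability at least $W^2/(2n)\ge1/n$. The bound on the law of $X$ completes the proof. $\square$

So there are at most $n/\beta$ restarts. It remains to analyze the last pass, in which no witness is returned.

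### 4.4 Computing averages

For $i\in B$ define
$$\sigma_i=\sqrt{1-c_i^2},\qquad \chi_i(x)=\frac{x_i-c_i}{\sigma_i},\qquad a_i(\theta)=E_\theta[\chi_i/2]=\frac{q_i(\theta)-c_i}{2\sigma_i}.$$
The monomials $\chi^S$ are orthonormal under $P_c$. Also $\sigma_i\ge\sqrt\alpha$, so $|a_i|\le1/\sqrt\alpha$.

For near $\theta$, the likelihood ratio $P_\theta/P_c$ on $B$ has second moment $\prod_i(1+4a_i^2)\le e^{4900\ell/\alpha}$ under $P_c$. By Cauchy–Schwarz and hypercontractivity, every polynomial $f(x_B)$ of degree at most $d$ then satisfies
$$\|f\|_{L^8(P_\theta)}\le b_d\|f\|_{L^2(P_c)},\qquad\text{where } b_d=e^{C_1(d+\ell)}.\tag{1}$$
We take $C_1$ large enough that also $b_d\ge C_0^{2d}$.

A vector $F$ of polynomials in $x_B$ is *normalized* if $E_{P_c}\langle g,F\rangle^2\le\|g\|^2$ for all $g$.

**Lemma 4.4** *Let $F$ be an efficiently computable normalized vector of $r$ polynomials of degree at most $d$, where $r,b_d\le1/\eta$. In polynomial time, `AVERAGE`$(F)$ returns either a witness or a vector $y$. In the second case there is a set $G\subseteq[0,1]$, whose complement has $\mu$-measure at most $\eta$, such that*
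$$\Big\|y-\int_GE_\theta F\,d\mu\Big\|\le\eta,\qquad\Big\|\int_{G'}E_\theta F\,d\mu\Big\|\le3b_d\sqrt{\mu(G')}\quad\text{for all measurable }G'\subseteq G.$$
*In particular $\|y\|\le4b_d$.*

The procedure and the proof are in the Appendix. Note that the bound $b_d$ does not depend on $r$.

### 4.5 Finding an envelope

Choose $\theta_-<\theta_+$ with $\mu[0,\theta_-]=\mu[\theta_+,1]=\xi$. An *envelope* is a positive vector $w$ such that $w_i\ge2|a_i(\theta)|$ for all $i\in B$ and $\theta\in[\theta_-,\theta_+]$.

Let $\Delta_i=|a_i(\theta_+)-a_i(\theta_-)|$. The interval $[\theta_-,\theta_+]$ carries all but a $4k\xi$ fraction of $\mu$. So for $\theta$ in this interval,
$$|a_i(\theta)|\le\Delta_i+\frac{8k\xi+\alpha/n}{2\sigma_i}\le\Delta_i+\frac1n.\tag{2}$$

Fix a constant $0<\gamma\le\sqrt\alpha$ with $2\gamma^2e^{4C_1}\le1/e$. Then $\gamma\Delta_i\le1$. Put $\omega(U)=\prod_{i\in U}\gamma\Delta_i$.

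The procedure `ENVELOPES` starts from $\mathcal H_0=\{\emptyset\}$. For $d=2,4,\dots$, the *candidates* are the sets obtained by adding two attributes to a member of $\mathcal H_{d-2}$. The procedure calls `AVERAGE` on the vector of monomials $(\chi/2)^S$, where $S$ ranges over all subsets of candidates, and receives $y$. It puts a candidate $U$ in $\mathcal H_d$ if $|\psi(U)|\ge\zeta$, where
$$\psi(U)=\gamma^d\sum_{S\subseteq U}(-1)^{|S|}y_S\,y_{U\setminus S}.$$
It stops at the first empty level. Let $\mathcal H$ consist of all the sets found, together with their extensions by one attribute.

**Lemma 4.5** *The family $\mathcal H$ has at most $\zeta^{-3}$ members, each of size at most $3\ln(1/\zeta)+1$. It contains every $U$ with $\omega(U)\ge2\xi^{10}$.*

**Proof:** By Cauchy–Schwarz and Lemma 4.4, at level $d$,
$$\sum_U\psi(U)^2\le(2\gamma^2)^d\|y\|^4\le e^{5C_1\ell-d}.$$
Thus $|\mathcal H_d|\le e^{5C_1\ell-d}\zeta^{-2}\le e^{-d}\zeta^{-3}/(4n)$. This gives both size bounds.

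Up to an error of $7\eta b_d\le\zeta$, the score $\psi(U)$ equals
$$\int_G\int_G\prod_{i\in U}\gamma\big(a_i(\theta')-a_i(\theta)\big)\,d\mu(\theta)\,d\mu(\theta').$$
Each $a_i$ is monotone and $|U|$ is even, so *the integrand never changes sign*. Keeping only the pairs with one value below $\theta_-$ and the other above $\theta_+$, we see that the integral has magnitude at least $2(\xi-\eta)^2\omega(U)\ge\xi^2\omega(U)$.

So a candidate with $\omega(U)\ge2\xi^{10}=2\zeta/\xi^2$ is retained. Deleting attributes does not decrease $\omega$, so by induction every such set of even size is found. A set of odd size is an extension of one of these. $\square$

Let $f(U)$ be the number of members of $\mathcal H$ that contain $U$. For each $U\in\mathcal H$, the procedure outputs the vector
$$w_i=\frac2\gamma\Big(\frac{f(U\cup\{i\})}{f(U)}\Big)^{1/4}+\frac4n .$$

**Lemma 4.6** *Every output vector satisfies $\sum_iw_i^4\le\Lambda$, where $\Lambda=C_2K_1D\ge D$. At least one of them is an envelope.*

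**Proof:** The sum $\sum_if(U\cup\{i\})/f(U)$ is the average size of the members containing $U$. It is therefore at most $36K_1D+1$, which gives the first claim.

For the second claim, start with $U=\emptyset$. While some $i$ satisfies
$$\Delta_i\ge1/n\qquad\text{and}\qquad f(U\cup\{i\})<(\gamma\Delta_i)^4f(U),$$
add it to $U$. Such an $i$ is never already in $U$, so the process ends.

We maintain the properties $U\in\mathcal H$ and $f(U)\le\zeta^{-3}\omega(U)^4$. The inequality is preserved by the rule for adding $i$. Together with $f(U)\ge1$, it gives $\omega(U)\ge\xi^9$. Hence $\omega(U\cup\{i\})\ge\gamma\xi^9/n\ge2\xi^{10}$, and the enlarged set is in $\mathcal H$ by Lemma 4.5.

For the final $U$ we have $w_i\ge2(\Delta_i+1/n)$ for every $i$. Now apply (2). $\square$

### 4.6 Finding a subspace

Number the attributes of $B$ as $1,\dots,|B|$. Given $w$, consider the matrix, indexed by subsets of $\{1,\dots,j\}$,
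$$N_j(x)=\bigotimes_{i\le j}\begin{pmatrix}1&\chi_i(x)/2\\ \chi_i(x)/2&w_i^2\end{pmatrix},\qquad\text{so that}\qquad E_\theta N_j=\bigotimes_{i\le j}\begin{pmatrix}1&a_i(\theta)\\ a_i(\theta)&w_i^2\end{pmatrix}.$$
Here $w_i^2$ stands in for the unobservable $a_i(\theta)^2$.

Let $s\le D$, and let $\Gamma$ be a matrix indexed by sets of size $s$. The polynomial $\langle\Gamma,N_j(x)\rangle$ has degree at most $2s$. Its coefficient on $\chi^U$ is
$$2^{-|U|}\sum_{S\triangle S'=U}\Gamma_{S,S'}\,(w^{S\cap S'})^2 .$$
A pair in this sum is determined by a split of $U$ and by an intersection of size $u=s-|U|/2$. Moreover, $\sum_{|R|=u}(w^R)^4\le\Lambda^u/u!\le\Lambda^s/s!$. Cauchy–Schwarz therefore gives
$$\|\langle\Gamma,N_j\rangle\|_{L^2(P_c)}\le\kappa_s\|\Gamma\|,\qquad\text{where }\kappa_s=\sqrt{\Lambda^s/s!}.\tag{3}$$

The procedure `SUBSPACE` builds spaces $V_{j,s}$, for $0\le s\le D$, of vectors indexed by the $s$-subsets of $\{1,\dots,j\}$. Initially $V_{0,0}=\mathbb R$. The other spaces with $j=0$, and those with $s=-1$, are zero. For $j=1,\dots,|B|$ and each $s$, it does the following.

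1. Form $Y_{j,s}=V_{j-1,s}\oplus V_{j-1,s-1}$, with the second summand placed on the sets that contain $j$.
2. Let $F$ be the quadratic form $N_j(x)/\kappa_s$ restricted to $Y_{j,s}$, written in an orthonormal basis. It is normalized by (3). Set $\hat N_{j,s}=\kappa_s\cdot$ `AVERAGE`$(F)$.
3. Let $V_{j,s}$ be the span of the eigenvectors of $\hat N_{j,s}$ with eigenvalue above $\tau$.

The output is the space $\mathcal V$ of functions $\sqrt{P_c}\sum_Sg_S\chi^S$ with $g\in\bigoplus_sV_{|B|,s}$. With the norm $\|\phi\|^2=\sum_x\phi(x)^2$, this correspondence is an isometry.

Put $L_s=\kappa_sb_{2s}$, which increases with $s\le D$. Then $\|\hat N_{j,s}\|\le4L_s$, so $\dim V_{j,s}\le16L_D^2/\tau^2$. This is polynomial, since $L_D\le(eC_2K_1)^{D/2}e^{3C_1D}$. The same bound lets us choose $K_1$, *independently of $K_2$*, so that
$$6L_D\sqrt\xi\le\tau.\tag{4}$$

We store each basis only through its coordinates in the preceding bases. The restriction of $N_j(x)$ to $\bigoplus_sV_{j,s}$ is obtained from that of $N_{j-1}(x)$ by one Kronecker product and one projection. So the procedure runs in polynomial time.

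**Lemma 4.7** *If $w$ is an envelope and no witness is returned, then*
$$\int_I\mathrm{dist}\big(\sqrt{P_{q_B(\theta)}},\mathcal V\big)^2\,d\theta\le2e^{-D}.$$

**Proof:** We first relate $N_j$ to square roots. We then bound the error along a prefix of the attributes, and finally show that the prefix is all of $B$.

*Step 1: square roots.* Let $t_i(\theta)=\tan\frac12(\arcsin q_i(\theta)-\arcsin c_i)$. A computation on one bit gives
$$\sqrt{P_{q_B(\theta)}}=\sqrt{P_c}\,\prod_{i\in B}\frac{1+t_i\chi_i}{\sqrt{1+t_i^2}}.\tag{5}$$
As a function of $q_i\in[-1+\alpha,1-\alpha]$, the quantity $t_i$ has first and second derivatives bounded by $C$. At $q_i=c_i$ it has the same value and derivative as $a_i$. Hence $|t_i-a_i|\le Ca_i^2$. Choose $C_3\ge1$ so that $t_i^2\le C_3a_i^2$ and $(t_i-a_i)^2\le3C_3a_i^4$.

Every positive definite matrix $\Sigma$ satisfies $\Sigma\succeq vv^\top/(v^\top\Sigma^{-1}v)$. So for $\theta\in[\theta_-,\theta_+]$ and any real $z$,
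$$\begin{pmatrix}1&a_i\\a_i&w_i^2\end{pmatrix}\succeq\Big(1+\frac{(z-a_i)^2}{w_i^2-a_i^2}\Big)^{-1}\begin{pmatrix}1&z\\z&z^2\end{pmatrix}.\tag{6}$$
The scalar factor is 1 for $z=a_i$. Since $w_i^2-a_i^2\ge3a_i^2$, it is at least $e^{-C_3a_i^2}$ for $z=t_i$.

*Step 2: lower bounds on $\hat N_{j,s}$.* Let $\bar a_i=\sup_I|a_i|$. Let $j^*\le|B|$ be the largest index with $\sum_{i\le j^*}\bar a_i^2\le D/(10C_3)$. For a vector $z$, write $v^z_{j,s}=(z^S)$, with $S$ ranging over the $s$-subsets of $\{1,\dots,j\}$. For $\theta\in I$, $j\le j^*$ and $z\in\{a(\theta),t(\theta)\}$, we have $\|v_{j,s}^z\|^2\le e^{D/10}$.

Take $j\le j^*$ and $g\in Y_{j,s}$ with $\|g\|\le1$. Apply Lemma 4.4 with $G'=G\setminus[\theta_-,\theta_+]$. By (4) we have $3L_s\sqrt{2\xi}+\kappa_s\eta\le\tau$, so
$$\int_{G\cap[\theta_-,\theta_+]}g^\top(E_\theta N_j)\,g\,d\mu\le g^\top\hat N_{j,s}\,g+\tau .$$
By the tensor product of the inequalities (6), the integrand is nonnegative. For $\theta\in I$ it is at least $\langle g,v^{a(\theta)}_{j,s}\rangle^2$, and also at least $e^{-D/10}\langle g,v^{t(\theta)}_{j,s}\rangle^2$. The omitted part of $I$ has $\mu$-measure at most $3\xi\le\tau e^{-D/10}$, and $d\theta\le2\,d\mu$ on $I$. Therefore
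$$\int_I\langle g,v_{j,s}^{a(\theta)}\rangle^2d\theta\le2\big(g^\top\hat N_{j,s}g+2\tau\big),\qquad \int_I\langle g,v_{j,s}^{t(\theta)}\rangle^2d\theta\le2e^{D/10}\big(g^\top\hat N_{j,s}g+2\tau\big).\tag{7}$$

*Step 3: little is discarded.* Let $z$ be either of the functions $a,t$, and let $j\le j^*$. Let $\Pi_{j,s}$ be the projection onto the orthogonal complement of $V_{j,s}$ in $Y_{j,s}$. For a unit vector $g$ in its range, both integrals in (7) are at most $6e^{-2.9D}$.

Partition the flat cell $I$ into $\lceil e^D\rceil$ sets, on each of which $q$ has $\ell_1$-diameter at most $e^{-D}$. Changing one coordinate at a time shows that $v^{z(\theta)}_{j,s}$ varies by at most $Ce^{D/20}e^{-D}$ on each set. So all the vectors $\Pi_{j,s}v_{j,s}^{z(\theta)}$ lie within this distance of one subspace of the range of $\Pi_{j,s}$, of dimension at most $\lceil e^D\rceil$. Summing (7) over an orthonormal basis of that subspace gives
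$$\int_I\|\Pi_{j,s}v_{j,s}^{z(\theta)}\|^2d\theta\le12e^{-1.9D}+C^2e^{-1.9D}\le e^{-1.5D}.$$

Define $\mathrm{err}_j(\theta)=\sum_{s\le D}\mathrm{dist}(v_{j,s}^{z(\theta)},V_{j,s})^2$. Since $v^z_{j,s}=v^z_{j-1,s}\oplus z_jv^z_{j-1,s-1}$,
$$\mathrm{err}_j\le(1+z_j^2)\,\mathrm{err}_{j-1}+\sum_{s\le D}\|\Pi_{j,s}v^z_{j,s}\|^2 .$$
As $\mathrm{err}_0=0$, both choices of $z$ satisfy
$$\int_I\mathrm{err}_{j^*}\,d\theta\le e^{D/10}\,n(D+1)\,e^{-1.5D}\le e^{-D}.\tag{8}$$

*Step 4: $j^*=|B|$.* Suppose not. Let $u_i$ be the point of the interval $[\inf_Ia_i,\sup_Ia_i]$ closest to zero. Then $u_ia_i(\theta)\ge u_i^2$ on $I$. Flatness gives $\sum_i(\bar a_i^2-u_i^2)\le1/\alpha$, so the maximality of $j^*$ gives
$$\sum_{i\le j^*}u_i^2\ge\frac D{10C_3}-\frac2\alpha .$$
Each $u_i^2$ is at most $1/\alpha$. Choosing $\ell$ distinct indices one after another, we find that for large $K_2$,
$$\|v^u_{j^*,\ell}\|^2\ge\frac1{\ell!}\Big(\frac D{10C_3}-\frac{\ell+2}\alpha\Big)^\ell\ge\Big(\frac{K_2}{20C_3}\Big)^\ell .$$

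The unit vector in the direction of $v^u_{j^*,\ell}$ has inner product at least $\|v^u_{j^*,\ell}\|$ with $v^{a(\theta)}_{j^*,\ell}$, for every $\theta\in I$. Let $g$ be the projection of this unit vector on $V_{j^*,\ell}$. By (8), (7) and the bound $\|\hat N_{j^*,\ell}\|\le4L_\ell$,
$$\frac1k\Big(\frac{K_2}{20C_3}\Big)^\ell\le2\int_I\langle g,v_{j^*,\ell}^{a(\theta)}\rangle^2d\theta+2e^{-D}\le20L_\ell\le20\,(eC_2K_1K_2)^{\ell/2}e^{3C_1\ell}.$$
Since $20k\le e^{2\ell}$, taking $\ell$-th roots gives $K_2\le C\sqrt{K_1K_2}$. This is false when $K_2$ is large compared to $K_1$.

*Step 5: conclusion.* We now know that $\|t(\theta)\|^2\le D/10$ on $I$. Hence
$$\sum_{|S|>D}(t^S)^2\le e^{-2D}\prod_i(1+e^2t_i^2)\le e^{-D}.$$
Combine this with (5), and with (8) for $z=t$. $\square$

### 4.7 Maximum likelihood

In every possible way, choose one returned space for each block and form their tensor product. As $M$ is constant, this gives polynomially many spaces, each of polynomial dimension. Let $\phi_j(x)$ be the vector of values at $x$ of an orthonormal basis of the $j$-th space. Our hypotheses are
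$$Q_\Gamma(x)=(1-\epsilon)\sum_j\phi_j(x)^\top\Gamma_j\,\phi_j(x)+\epsilon2^{-n},\qquad\text{where }\Gamma_j\succeq0\text{ and }\sum_j\mathrm{tr}\,\Gamma_j=1 .$$

By orthonormality, each $Q_\Gamma$ is a probability distribution. Within a block, the vector of basis functions is a product of matrices of polynomial size, each depending on one attribute. So $\phi_j\phi_j^\top$ can be summed over any set of unassigned attributes, one attribute at a time. This computes the probability of any partial assignment.

**Lemma 4.8** *In polynomial time, and with probability $1-\delta/2$, we can find $\hat\Gamma$ with $KL(P\|Q_{\hat\Gamma})=O(\epsilon\ln(2^n/\epsilon))$.*

**Proof:** We first show that a good hypothesis exists. Discard the cells that are not flat. By Lemmas 4.6 and 4.7 and Markov's inequality, we can discard a further set of length at most $2kMe^{-D}/\epsilon^2\le\epsilon$ so that the following holds. For every remaining $\theta$ and every block $B$, the function $\sqrt{P_{q_B(\theta)}}$ is within $\epsilon$ of a returned space.

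The projection of $\sqrt{P_\theta}$ on the tensor product of these spaces has squared norm at least $1-M\epsilon^2$. Let $g_\theta$ be the normalized projection. Then
$$\|P_\theta-g_\theta^2\|_1\le\|\sqrt{P_\theta}-g_\theta\|\,\|\sqrt{P_\theta}+g_\theta\|\le2\sqrt M\epsilon .$$
The function $g_\theta^2$ is given by a rank-one matrix of trace 1. Averaging these matrices over $\theta$, with arbitrary choices for the discarded values, yields a $Q_\Gamma$ at total variation distance $\epsilon'\le(3+\sqrt M)\epsilon$ from $P$. Since $P/Q_\Gamma\le2^n/\epsilon$,
$$KL(P\|Q_\Gamma)\le\sum_{x:\,P>Q_\Gamma}\Big[(P-Q_\Gamma)\ln\frac P{Q_\Gamma}+Q_\Gamma\ln\frac P{Q_\Gamma}\Big]\le\epsilon'\Big(\ln\frac{2^n}\epsilon+1\Big).$$

The log-loss lies in $[0,\ln(2^n/\epsilon)]$. Since $\|\phi_j(x)\|\le1$, it is $(2^n/\epsilon)$-Lipschitz in each $\Gamma_j$. A net of size $e^{\mathrm{poly}(n/\epsilon)}$ and Hoeffding's inequality show that polynomially many fresh examples estimate the expected loss of every $\Gamma$ to within $\epsilon$. The empirical loss is convex in $\Gamma$, so the ellipsoid method minimizes it to within $\epsilon$ in polynomial time. These two steps add at most $3\epsilon$ to the divergence. $\square$

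### 4.8 Putting it all together

**Theorem 4.9** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that the following holds. Given examples from any $\alpha$-bounded ordered mixture $P$ on $\{-1,1\}^n$, the algorithm outputs, with probability at least $1-\delta$, a distribution $Q$ with*
$$KL(P\|Q)\le\epsilon .$$
*Its running time and sample size are at most $\big((2n/\epsilon)\log(4/\delta)\big)^{C_\alpha}$. Within the same time bound, one can sample from $Q$ and compute the probability of any partial assignment.*

**Proof:** We first check that the choice of parameters is not circular. The constants $C_0,\dots,C_3$ and $\gamma$ depend only on $\alpha$. The requirements on $\xi$ and $\zeta$, including (4), hold for a large $K_1$ and every $D\ge\ell$. Next we choose $K_2$ to meet the requirements of Lemmas 4.7 and 4.8.

The lengths and degrees of all inputs to `AVERAGE` are now $e^{O(\ell)}$ and $O(\ell)$, with constants that do not involve $K_3$. So we can choose $K_3$ such that every call has $r,b_d\le1/\eta$ and $7\eta b_d\le\zeta$. This fixes $\beta$, $W$ and $M$, none of which enters the earlier bounds.

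Consider a call of `ESTIMATE_BLOCK` with a good partition, the right $i^*$, a flat cell and accurate estimates. By Lemma 4.3 it ends within a known polynomial time. We abandon any call that exceeds this time. Spaces returned by other calls do no harm, since they only enlarge the class of hypotheses.

The partition is good with probability $0.9$. With polynomial sample sizes, all the estimates in the relevant calls are accurate with probability $0.9$. Repeat the construction $O(\log(2/\delta))$ times and pool the tensor products. With probability $1-\delta/2$ some repetition succeeds, and then Lemma 4.8 applies. Finally, run the algorithm with a sufficiently small constant multiple of $\epsilon^2/n$ in place of $\epsilon$. $\square$

## 5 Limits of the result

A statistical query specifies a function $f:\{-1,1\}^n\to[-1,1]$, and is answered by $E_Pf$ up to a given tolerance. The next theorem adapts the usual parity argument [BFJ+94, FOS08].

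**Theorem 5.1** *Consider mixtures with centers in $[-\frac12,\frac12]^n$ of either of the following kinds.*

*(a) The hidden variable is uniform on $[0,1]^2$, and every $q_i$ is nondecreasing in both arguments.*

*(b) The hidden variable is uniform on $[0,1]$, and every $q_i$ has total variation at most 1.*

*Neither class can be learned to KL-divergence $\epsilon$ with $\mathrm{poly}(n/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n/\epsilon)$.*

**Proof:** For a set $S$ of $r$ attributes, list the $m=2^{r-1}$ sign vectors on $S$ whose product is $+1$. Extend them by zeros to get $z^{(1)},\dots,z^{(m)}$. The uniform mixture with centers $\rho z^{(u)}$ is $2^{-n}(1+\rho^rx^S)$.

For (a), take $r=\lceil\log_2n\rceil$ and divide the square into an $m\times m$ grid. Give the grid square $(u,v)$ the center $-\frac12\mathbf 1$, $\frac12z^{(u)}$ or $\frac12\mathbf 1$, according to whether $u+v$ is less than, equal to or greater than $m+1$. This assignment is monotone.

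For (b), take $r=\lceil\sqrt{\log_2n}\rceil$. Give the $u$-th of $m$ equal intervals the center $2^{-r}z^{(u)}$.

In both cases the mixture is $P_0+\omega2^{-n}x^S$, where the distribution $P_0$ does not depend on $S$. Here $\omega=2^{1-2r}$ in (a) and $\omega=2^{-r^2}$ in (b), so $\omega\ge1/\mathrm{poly}(n)$. Different sets $S$ give mixtures at total variation distance $\omega/2$. By Pinsker's inequality, a hypothesis has divergence at most $\epsilon=\omega^2/10$ for at most one $S$.

Answer every query according to $P_0$. By Parseval's identity, each answer violates the tolerance $\tau_0$ for at most $\tau_0^{-2}$ sets $S$. So for any setting of its coins, an algorithm making $N$ queries succeeds on at most $N\tau_0^{-2}+1$ of the $\binom nr=n^{\Omega(r)}$ sets. $\square$

We leave open whether the bound away from 0 and 1 can be removed from Theorem 4.9, and whether the hypothesis can be made an ordered mixture.

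## References

[AS94] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In *VLDB*, 1994.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[CGG01] M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 31, 2001.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

[DK24] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

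[Dou97] J. Douglas. Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika*, 62, 1997.

[FM99] Y. Freund and Y. Mansour. Estimating a mixture of two product distributions. In *COLT*, 1999.

[FOS08] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37, 2008.

[GJM+24] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. In *COLT*, 2024.

[HR86] P. W. Holland and P. R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics*, 14, 1986.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

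[LL22] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[Mok71] R. J. Mokken. *A Theory and Procedure of Scale Analysis.* Mouton, 1971.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[Ose11] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

[PSD26] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

[RC21] A. Rudi and C. Ciliberto. PSD representations for effective probability models. In *NeurIPS*, 2021.

[TH26] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

## A Proofs

**Proof of Lemma 4.4:** Write $b=b_d$. Put $Z=b\sqrt r\,(4/\beta)^{1/8}$ and $\tilde F=F\cdot\mathbf 1\{\|F\|\le Z\}$. The procedure `AVERAGE` has three steps.

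1. Let $h=\mathbf 1\{\|F\|>Z\}$, and estimate $E_T[h]$ to within $\beta$. If the estimate is at least $2\beta$, return $h$.
2. Estimate $E_T[\tilde F\tilde F^\top]$ to within $b^2$ in operator norm. If the estimate has a unit eigenvector $g$ with eigenvalue at least $5b^2$, return $h=\langle g,\tilde F\rangle^2/Z^2$.
3. Otherwise, return an empirical average $y$ within $\eta/2$ of $E_T[\tilde F]$.

We first check that a returned function is a witness. Let $\theta$ be near. By (1) and Minkowski's inequality, $E_\theta\|F\|^8\le(b\sqrt r)^8$. So a function returned in step 1 has $E_\theta h\le\beta/4$, while $E_T[h]\ge\beta$. A function returned in step 2 has $E_\theta h\le b^2/Z^2$ by (1), while $E_T[h]\ge4b^2/Z^2\ge\eta^{11}\ge\beta$.

Now suppose that step 3 is reached, and let $\pi(\theta)=P_\theta(\|F\|>Z)$. Then
$$\int\pi\,d\mu\le3\beta\qquad\text{and}\qquad E_T[\tilde F\tilde F^\top]\preceq6b^2\,\mathrm{Id}.$$
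Let $G=\{\theta:\pi(\theta)\le\sqrt\beta\}$. Its complement has $\mu$-measure at most $3\sqrt\beta\le\eta$.

By Cauchy–Schwarz and hypercontractivity under $P_\theta$,
$$E_\theta\|F-\tilde F\|^2\le b\sqrt{\pi(\theta)}\,E_\theta\|F\|^2 .$$
On $G$ we have $b\sqrt\pi\le1/2$. Thus $E_\theta\|F\|^2\le Z^2+\frac12E_\theta\|F\|^2$, that is, $E_\theta\|F\|^2\le2Z^2$. Consequently
$$\int_GE_\theta\|F-\tilde F\|^2d\mu\le2bZ^2\sqrt{3\beta}\le5b^3r\beta^{1/4}\le5\eta^6 .$$

The complement of $G$ contributes at most $3Z\sqrt\beta\le\eta^3$ to $E_T[\tilde F]$. So $y$ is within $\eta/2+3\eta^3+\eta^3\le\eta$ of $\int_GE_\theta F\,d\mu$.

Finally, for a unit vector $g$ and a measurable $G'\subseteq G$, Cauchy–Schwarz gives
$$\Big|\int_{G'}E_\theta\langle g,F\rangle\,d\mu\Big|\le\sqrt{\mu(G')}\,\big(\sqrt6\,b+3\eta^3\big)\le3b\sqrt{\mu(G')}.\qquad\square$$
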